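\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hE}{\widehat{\mathsf E}}
\newcommand{\hP}{\widehat{\mathsf P}}
\newcommand{\hU}{\widehat U_n}

\begin{document}
\title[Worst-case bounds for stochastic exponentiated gradient]{Worst-case relative power utility bounds for the stochastic exponentiated gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic exponentiated gradient algorithm computes a portfolio of $d$ assets from $m$ random draws among $n$ observed return vectors. Rokhlin's utility bound for it contains a Lipschitz constant which depends on the returns and can be arbitrarily large. We study how far this constant can be removed, for the relative power utility with a fixed exponent $\alpha\in(0,1)$. For $d\ge3$ and $n\ge Cm\ln m$ we construct a single data set on which all predetermined learning rates and averaging weights give an expected error of order at least $\ln d/\ln(dm)$. A constant learning rate attains this order on every data set. For large $n$, $5\le d\le n$ and $n\ln^3n\le m\le n^2$, the worst-case error of the averaged portfolio with the best constant learning rate has the exact order $\ln d\sqrt{n/(m\ln n)}$. In this range, a learning rate above a large multiple of $\sqrt{\ln n/(nm)}$ leaves the worst-case error bounded away from zero.
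\end{abstract}
\keywords{Portfolio selection; Relative utility; Exponentiated gradient; Lower bounds; Unbounded gradients}
\maketitle

\section{Introduction}
An investor observes $n$ independent and identically distributed return vectors of $d$ assets and selects a portfolio for the next period. Rokhlin \cite{Rokhlin} measures its quality by the relative utility, in which the utility of the portfolio is divided by that of the best asset in hindsight. For the exact maximizer of the empirical relative utility he obtains error bounds of order $n^{-1/2}$, uniformly over all return distributions.

His bound for the stochastic exponentiated gradient (SEG) algorithm does not have this uniformity. After $m$ steps it contains the additional term $2L_n\sqrt{\ln d/m}$, where $L_n$ is a Lipschitz constant computed from the sample \cite[Theorem 3]{Rokhlin}. For the power utility $x^\alpha$ with $0<\alpha<1$, one very small return makes $L_n$ arbitrarily large. We ask what the algorithm can guarantee for this utility when the returns are unrestricted. The answer depends on how many times it passes through the data. All orders of magnitude below refer to a fixed $\alpha$.

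If $d\ge3$ and $n\ge Cm\ln m$, the best guarantee has the order $\ln d/\ln(dm)$ (Theorems \ref{th:upper} and \ref{th:all}). Thus, on long samples, an accuracy $\varepsilon$ can cost $d^{\Omega(1/\varepsilon)}$ steps, whereas $O(\varepsilon^{-2}\ln d)$ steps suffice for $\alpha=1$. The lower bound holds on one data set for all sequences of learning rates and all averaging weights. These may be chosen with full knowledge of the data, provided that they are fixed before the random draws.

Repeated passes restore a polynomial rate. For large $n$, $5\le d\le n$ and $n\ln^3n\le m\le n^2$, the best constant learning rate gives the worst-case error of order $\ln d\sqrt{n/(m\ln n)}$ (Theorems \ref{th:upper} and \ref{th:const}). In other words, $L_n$ can be replaced by a multiple of $\sqrt{n\ln d/\ln n}$. Nothing of smaller order will do if the constant rate is chosen from $\alpha,d,n,m$ alone. With such rates and fixed $d\ge5$, the algorithm needs about $n^2/\ln n$ steps to guarantee the accuracy $n^{-1/2}$.

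The exponentiated gradient method is due to Kivinen and Warmuth \cite{KW} and was applied to portfolios in \cite{HSSW}. The closest earlier lower bound known to us is that of Orseau, Lattimore and Legg \cite[Theorem 2]{OLL}. For the logarithmic loss, two experts and each constant learning rate, they construct an adversarial sequence with regret $\Omega(m^{1-\varepsilon})$. We use their basic observation: an asset of tiny weight can capture the whole portfolio in one step. Their sequence, however, changes its behavior halfway through. In our problem the order of the data is random, and in Theorem \ref{th:all} one distribution has to defeat all schedules at once. The upper bound for repeated passes shows that random order does change the answer.

Earlier guarantees for unrestricted returns modify the method. They use smoothed returns \cite{HSSW,TCL}, a linear multiplicative update \cite{OLL}, a logarithmic barrier \cite{TCL}, or exact gradients with a line search \cite{LC}. Lower bounds for Euclidean stochastic methods with unbounded gradients appear in \cite{Kovalev}. Chains of delayed switches, similar in spirit to our five-asset example, are used in \cite{APPS} to slow down learning in games.

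Section \ref{sec:problem} fixes the notation, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:all} treats arbitrary learning rates. Sections \ref{sec:const} and \ref{sec:five} treat constant ones. In Section \ref{sec:true} we pass from the empirical utility to the true one.

\section{Problem formulation}\label{sec:problem}
Fix $\alpha\in(0,1)$, put $\beta=1-\alpha$, and let $d,m\ge2$. Denote by $\Delta$ the probability simplex in $\mathbb R^d$. The relative power utility depends on a return vector $r\in(0,\infty)^d$ only through
\[ x=r/\max_i r^i\in\mathcal X:=\{x\in(0,1]^d:\max_i x^i=1\}. \]
A \emph{data set} is a sequence $x_1,\dots,x_n\in\mathcal X$, whose elements we call days. Its empirical relative utility is
\[ \hU(\nu)=\frac1n\sum_{k=1}^n\langle\nu,x_k\rangle^\alpha\in[0,1],\qquad\nu\in\Delta. \]

Let $y_1,\dots,y_m$ be drawn from the data set uniformly and independently. We write $\hP$ and $\hE$ for probability and expectation over these draws. Given learning rates $\eta_j\ge0$, the SEG algorithm starts from $\Gamma_0=0$ and computes
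\begin{equation}\label{eq:seg}
\nu_j^i=\frac{e^{\Gamma_j^i}}{\sum_le^{\Gamma_j^l}},\qquad
\Gamma_j=\Gamma_{j-1}+\eta_jg_j,\qquad
g_j=\frac{y_j}{\langle\nu_{j-1},y_j\rangle^\beta}.
\end{equation}
This is the algorithm of \cite[Section 4]{Rokhlin}, with the factor $\alpha$ absorbed into the learning rate. We call $\Gamma_j^i$ the \emph{gain} of asset $i$. Gains never decrease. The standard output is $\overline\nu_m=m^{-1}\sum_{j=0}^{m-1}\nu_j$.

The error of a random portfolio $\widetilde\nu$ is
\[ \err(\widetilde\nu)=\max_{\nu\in\Delta}\hU(\nu)-\hE\,\hU(\widetilde\nu). \]
Theorem 3 of \cite{Rokhlin} is derived from the following estimate, valid for a constant rate tuned to $L_n$:
\begin{equation}\label{eq:rokhlin}
\err(\overline\nu_m)\le2L_n\sqrt{\frac{\ln d}m},\qquad
L_n=\alpha\left(\frac{\max_{k,i}r_k^i}{\min_{k,i}r_k^i}\right)^\beta.
\end{equation}
For a constant rate $\eta>0$ we study the worst-case error
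\[ \mathcal E(\eta)=\sup_{x_1,\dots,x_n\in\mathcal X}\err(\overline\nu_m), \]
suppressing its dependence on $\alpha,d,n,m$. The critical scale of $\eta$ will be
\[ \eta_*=\sqrt{\frac{\ln n}{nm}}. \]

All weights in \eqref{eq:seg} are positive, and every day has a coordinate equal to $1$. Hence $\err(\overline\nu_m)$ extends continuously to the closure of $\mathcal X^n$, and zero returns may be used in lower bounds for $\mathcal E(\eta)$.

Our examples consist of an \emph{ordinary} day and several rare days, each with a nominal probability. A data set \emph{realizes} an example if it contains only these days and the frequency of each rare day is within a factor $2$ of its nominal probability. Such a data set exists whenever all nominal probabilities are at least $1/n$.

\section{Upper bounds}\label{sec:upper}
\begin{theorem}\label{th:upper}
\textup{(a)} If $\eta=\ln m/(8m)$, then $\mathcal E(\eta)\le11\ln d/\ln(dm)$ for every $n$.

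\textup{(b)} If $n\ge3$, $d\le n$, $m\ge n\ln^3n$ and $\eta\le\sqrt\alpha\,\eta_*/112$, then
\[ \mathcal E(\eta)\le\frac{4\ln d}{\eta m}. \]
\end{theorem}

\emph{Proof}. Put $H=\eta m$. Both bounds exceed $1$ if $H<\ln d$, so assume that $H\ge\ln d$. Let
\[ w_j=\langle\nu_{j-1},y_j\rangle,\qquad G_j=w_j^{-\beta},\qquad Z_j=\sum_i\nu_{j-1}^ie^{\eta g_j^i}. \]
The identity $\nu_j^i=\nu_{j-1}^ie^{\eta g_j^i}/Z_j$ and the convexity of the exponential give
\begin{equation}\label{eq:potential}
\Gamma_j^i\le\ln d+\sum_{s\le j}\ln Z_s,\qquad \ln Z_j\le w_j(e^{\eta G_j}-1).
\end{equation}
Call step $j$ \emph{regular} if $\ln Z_j\le\min\{2\eta,\ \eta w_j^\alpha+\eta^2G_j\}$. Since $e^t-1\le t+t^2$ on $[0,1]$, a step with $\eta G_j\le1$ is regular. If steps $1,\dots,j$ are regular, then
\begin{equation}\label{eq:slow}
\nu_s^i\ge e^{-2\eta}\nu_{s-1}^i\quad(s\le j),\qquad\Gamma_j^i\le3H.
\end{equation}

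Suppose that all $m$ steps are regular. Summing over the assets, as in the analysis of the linear update in \cite{OLL}, we get $\eta\sum_jG_j\le\sum_i\Gamma_m^i\le3dH$. By concavity and \eqref{eq:potential}, for every $v\in\Delta$,
\begin{equation}\label{eq:regret}
\frac1m\sum_{j=1}^m\bigl(\langle v,y_j\rangle^\alpha-w_j^\alpha\bigr)
\le\frac\alpha m\sum_{j=1}^m\bigl(\langle v,g_j\rangle-w_j^\alpha\bigr)
\le\frac{\ln d}H+3\eta d.
\end{equation}
Let $v$ maximize $\hU$. The draw $y_j$ is independent of $\nu_{j-1}$, and $\hU$ is concave. So the expectation of the left-hand side of \eqref{eq:regret} is at least $\err(\overline\nu_m)$.

(a) Here $H=\frac18\ln m$ and $d\le m^{1/8}$. If the first $j$ steps are regular, then $G_{j+1}\le de^{2H}\le m^{3/8}\le1/\eta$. By induction all steps are regular. Since $3\eta d\le\ln2/\ln m$, the error is at most $9\ln d/\ln m\le11\ln d/\ln(dm)$.

(b) Now $\eta\le1/(112n)$. In this case every step with $\eta G_j\le\alpha\ln n$ is regular. Indeed, if also $\eta G_j>1$, then $w_j\le\eta^{1/\beta}\le\eta^{1+\alpha}$, so that
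\[ \ln Z_j\le\eta^{1+\alpha}n^\alpha\le\eta\le\eta^2G_j. \]

Put $b=\lfloor1/\eta\rfloor\ge1/(2\eta)$. Let $\Omega_0$ be the event that every block of $b$ consecutive draws contains each of the $n$ days at least $b/(2n)$ times. With $z=\sqrt{m/(n\ln n)}\ge\ln n$ we have $b/(8n)\ge7z$, $nm\le z^3e^{2z}$ and $H\le z^2$. The Chernoff bound therefore gives
\[ \hP(\Omega_0^c)\le nm\,e^{-b/(8n)}\le z^3e^{-5z}\le1/H. \]

We claim that all steps are regular on $\Omega_0$. Suppose that the first $j$ are. If $j<b$, then $G_{j+1}\le e^2d\le1/\eta$. If $j\ge b$, the day $y_{j+1}$ was drawn at least $b/(2n)$ times at steps $s\in(j-b,j]$. At each of these steps $G_s\ge e^{-2}G_{j+1}$ by \eqref{eq:slow}. For an asset $i$ with $y_{j+1}^i=1$ this yields
\[ 3H\ge\Gamma_j^i\ge\frac{\eta b}{2n}e^{-2}G_{j+1}\ge\frac{G_{j+1}}{4e^2n}. \]
Hence $\eta G_{j+1}\le12e^2\eta^2nm\le\alpha\ln n$, which proves the claim.

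Finally, $d/\ln d\le2n/\ln n$ implies $3\eta dH\le\ln d$. So the left-hand side of \eqref{eq:regret} is at most $2\ln d/H$ on $\Omega_0$. It is at most $1$ everywhere, and the error is at most $(2\ln d+1)/H\le4\ln d/H$. \qed

\section{Lower bound for arbitrary learning rates}\label{sec:all}
A single rare day cannot defeat every schedule, because a schedule may finish its work before that day is likely to be drawn. We therefore use crashes on all dyadic scales.

\begin{theorem}\label{th:all}
There are absolute constants $c,C>0$ with the following property. For $d\ge3$, $m\ge2$ and $n\ge Cm\ln m$ there is a data set such that
\[ \err\Bigl(\sum_{j=0}^m\pi_j\nu_j\Bigr)\ge c\,\alpha(1-\alpha)\frac{\ln d}{\ln(dm)} \]
for all deterministic $\eta_1,\dots,\eta_m\ge0$ and all deterministic $\pi_j\ge0$ with $\sum_j\pi_j=1$.
\end{theorem}

\emph{Proof}. Put
\begin{gather*}
K=\lceil\log_2(480m)\rceil,\qquad q=\min\{\lfloor\ln d\rfloor,K\},\qquad\delta_k=2^{-k/\beta},\\
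h_0=4\ln(1/\delta_K),\qquad h_1=20h_0+4\ln d,\qquad\varepsilon=\frac{\ln d}{4h_1}.
\end{gather*}
Split the assets $2,\dots,d$ into a set $I$ of size $q$ and a set $D$ of size $d-1-q\ge d/3$. On every day, each asset in $D$ has $1-\varepsilon$ times the return of asset $1$. On the ordinary day, asset $1$ has return $1$ and the assets in $I$ have return $1/2$.

For $i\in I$ and $1\le k\le K$ there is a crash day $(i,k)$ with nominal probability $p_k=2^{-k}/(100K)$. On it, asset $i$ has return $1$, while asset $1$ and the other assets in $I$ have return $\delta_k$. Take any data set realizing this example. The total frequency of crashes is at most $1/50$.

We always have $g_s^1\le2$. On the ordinary day $g_s^i-g_s^1\le-1/2$ for $i\in I$. On the day $(i,k)$ the portfolio return lies between $\delta_k/2$ and $\nu_{s-1}^i+\delta_k$, and
\begin{equation}\label{eq:crash}
g_s^i-g_s^1\ge\tfrac12,\qquad g_s^i\le2^{k+1},\qquad g_s^i\ge2^{k-1}\ \text{ if }\ \nu_{s-1}^i\le\delta_k.
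\end{equation}
For a random draw $y$, the expectation $\hE[(y^1-y^i)(y^1)^{-\beta}]$ is at least $0.98\,\varepsilon$ for $i\in D$. For $i\in I$ it is at least $0.49-\sum_k2p_k2^k=0.47$. The tangent inequality at the vertex $e_1$ gives
\begin{equation}\label{eq:linear}
\hU(e_1)-\hU(\nu)\ge\frac\alpha3\bigl(\varepsilon\,\nu(D)+\nu(I)\bigr),
\end{equation}
where $\nu(D)$ and $\nu(I)$ are total weights. The right-hand side is linear in $\nu$, so it suffices to bound its expectation from below for a single iterate $\nu_j$. Write $H_s=\eta_1+\dots+\eta_s$ and $H=H_j$.

If $H\le h_1$, then $\nu_j(D)/\nu_j^1\ge(d/3)e^{-2\varepsilon H}\ge\sqrt d/3>1/2$. Hence $\nu_j^1\le2/3$, and the right-hand side of \eqref{eq:linear} is at least $\alpha\varepsilon/9$.

Let $H>h_1$. We show that with probability at least $cq/K$,
\begin{equation}\label{eq:bad}
\Gamma_j^i-\Gamma_j^1\ge\ln d\quad\text{for some }i\in I.
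\end{equation}
No asset in $D$ outweighs asset $1$, so \eqref{eq:bad} implies $\nu_j(I)\ge1/2$. Let $s_0$ be the first index with $H_{s_0}\ge h_0$.

Suppose first that $H-H_{s_0}\le H/20$. Then $\eta_{s_0}\ge0.9H$. If $y_{s_0}$ is a crash day $(i,k)$, then $\Gamma_j^i-\Gamma_j^1\ge0.45H-0.2H\ge\ln d$. This has probability at least $q/(400K)$.

Suppose now that $H-H_{s_0}>H/20$. The set $S=\{s\in(s_0,j]:\eta_s\ge H/(40m)\}$ satisfies $\sum_{s\in S}\eta_s\ge H/40$. For $s\in S$ choose the integer $k(s)$ with
\[ 6H/\eta_s\le2^{k(s)}<12H/\eta_s. \]
Then $1\le k(s)\le K$. Consider the events
\[ B_{s,i}=\{y_s\text{ is the day }(i,k(s))\},\qquad A_{s,i}=B_{s,i}\cap\{\nu_{s-1}^i\le\delta_K\}. \]
On $A_{s,i}$ we have $\Gamma_j^i\ge3H$ by \eqref{eq:crash}, while $\Gamma_j^1\le2H$. So $A_{s,i}$ implies \eqref{eq:bad}.

For fixed $i\in I$ we have $g_t^i-g_t^1\le\xi_t-1/2$, where
\[ \xi_t=\tfrac12\mathbf 1\{y_t\text{ is a crash}\}+\sum_k2^{k+1}\mathbf 1\{y_t\text{ is the day }(i,k)\},\qquad\hE\xi_t\le\frac1{20}. \]
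By Markov's inequality, $\sum_{t<s}\eta_t\xi_t\le H_{s-1}/4$ with probability at least $4/5$. On this event $\nu_{s-1}^i\le e^{-H_{s-1}/4}\le\delta_K$. By independence, $\hP(A_{s,i})\ge\frac45\hP(B_{s,i})$.

The sum $\mu=\sum_{s\in S,\,i\in I}\hP(B_{s,i})$ lies between $q/(96000K)$ and $1/300$. Two distinct events $B_{s,i}$ are either disjoint or independent. The Bonferroni inequality gives
\[ \hP\Bigl(\bigcup_{s,i}A_{s,i}\Bigr)\ge\frac45\mu-\frac{\mu^2}2\ge\frac\mu2, \]
as required. It remains to note that $\varepsilon$ and $q/K$ are both at least $c\beta\ln d/\ln(dm)$. \qed

\begin{remark}
The proof bounds a linear functional of each iterate. It therefore also covers restarts from the uniform portfolio at prescribed times, as in the doubling trick. By conditioning, it covers random learning rates independent of the draws. In particular, it applies to the doubly stochastic algorithm of \cite[Section 6]{Rokhlin} if its greedy acceptance test is omitted.
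\end{remark}

\begin{remark}
The proofs of Theorems \ref{th:upper}(a) and \ref{th:all} work for the logarithmic utility when $3\le d\le m^{1/8}$. One takes $\beta=1$ and uses the tangent inequality for the logarithm, which has no factor $\alpha$. For $n\ge Cm\ln m$ both bounds then have the order $\ln d/\ln m$.
\end{remark}

\begin{remark}
The slow rate belongs to the algorithm, not to the optimization problem. Following the smoothing idea of \cite{HSSW}, replace each $x^i$ by $(x^i+\varepsilon)/(1+\varepsilon)$, where $\varepsilon=\sqrt{\ln d/m}\le1$. This changes $\hU$ by at most $\varepsilon^\alpha$, and \eqref{eq:rokhlin} then gives the error $O((\ln d/m)^{\alpha/2})$.
\end{remark}

\section{Lower bounds for a constant learning rate}\label{sec:const}
From now on the positive constants $c,C,n_0$ depend only on $\alpha$ and may change from line to line.

\begin{theorem}\label{th:const}
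\textup{(a)} If $d\ge2$ and $n_0\le m\le n$, then $\inf_{\eta>0}\mathcal E(\eta)\ge c\ln d/\ln(dm)$.

\textup{(b)} Let $n\ge n_0$, $5\le d\le n$ and $n\ln^3n\le m\le n^2$. Then $\mathcal E(\eta)\ge c$ for all $\eta\ge C\eta_*$, and
\[ c\,\ln d\sqrt{\frac n{m\ln n}}\le\inf_{\eta>0}\mathcal E(\eta)\le C\ln d\sqrt{\frac n{m\ln n}}. \]
\end{theorem}

We use separate examples for small, large and intermediate rates.

\begin{lemma}\label{lem:small}
For every $\eta>0$ we have $\mathcal E(\eta)\ge\frac\alpha{12}\min\{1,\ln d/(\eta m)\}$.
\end{lemma}

\emph{Proof}. Let every day equal $(1,1-\varepsilon,\dots,1-\varepsilon)$, where $\varepsilon=\frac14\min\{1,\ln d/(\eta m)\}$. Then $(1-\nu_j^1)/\nu_j^1\ge(d-1)e^{-2\varepsilon\eta m}\ge1/2$ for all $j\le m$. Hence $\hU(\overline\nu_m)\le(1-\varepsilon/3)^\alpha\le1-\alpha\varepsilon/3$, while $\hU(e_1)=1$. \qed

The next two examples have two and five assets. To embed them in dimension $d$, split the assets into two or five groups of nearly equal size, with identical returns within each group. The group weights obey $\nu_j^i\propto\nu_0^ie^{\Gamma_j^i}$, where the initial weights differ by a factor of at most $2$. We treat the groups as assets.

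In both examples the ordinary day has frequency $1-o(1)$, and asset $1$ has return $1$ on it. Say that a run \emph{breaks down} if, for all $j\in[m/2,m]$, at least half of the weight of $\nu_j$ is on assets with ordinary return at most $3/4$. For large $m$ the ordinary return of $\overline\nu_m$ is then at most $0.95$, so that
\begin{equation}\label{eq:break}
\hU(e_1)-\hU(\overline\nu_m)\ge1-0.95^\alpha-o(1).
\end{equation}
Thus $\mathcal E(\eta)\ge c$ whenever the probability of a breakdown is bounded away from zero.

\begin{lemma}\label{lem:large}
Let $N=\min\{n,\lfloor m/4\rfloor\}\ge n_0$. If $\eta\ge8\ln m/(\beta N)$, then $\mathcal E(\eta)\ge c$.
\end{lemma}

\emph{Proof}. We use a random version of the example in \cite{OLL}. The ordinary day is $(1,1/2)$, and the day $(0,1)$ has nominal probability $1/N$. With probability at least $c$ the latter is first drawn at a step in $(N,2N]$. Just before this step $\nu^2\le2e^{-\eta N/2}\le2m^{-4/\beta}$. From this step on, $\Gamma^2\ge\eta m^4/2$, whereas $\Gamma^1\le2\eta m$ at all times. So the run breaks down. \qed

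\begin{lemma}\label{lem:mid}
There is $R=R(\alpha)\ge1$ such that $\mathcal E(\eta)\ge c$ whenever $d\ge5$, $n\ge n_0$, $n\ln^3n\le m\le n^2$ and
\[ 12R^2\eta_*\le\eta\le\frac{8\ln m}{\beta n}. \]
\end{lemma}

This lemma is proved in the next section.

\emph{Proof of Theorem \ref{th:const}}. In case (a), either Lemma \ref{lem:large} applies, or $\eta m\le C\ln m$ and Lemma \ref{lem:small} gives the bound. In case (b), Lemmas \ref{lem:large} and \ref{lem:mid} cover all $\eta\ge12R^2\eta_*$. For smaller $\eta$ we use Lemma \ref{lem:small} and the relation
\[ \frac{\ln d}{\eta_*m}=\ln d\sqrt{\frac n{m\ln n}}\le1. \]
The upper bound is Theorem \ref{th:upper}(b). \qed

\section{A market with five assets}\label{sec:five}
When $\eta n$ is small, each day is drawn many times before any weight can fall appreciably. The example of Lemma \ref{lem:large} then no longer works. Instead we let an insurance asset lose weight for a long time, while another asset hedges its crash days, and then remove the hedge abruptly.

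\emph{Proof of Lemma \ref{lem:mid}}. The constant $R$ will be taken sufficiently large, and $c,C$ do not depend on it. The symbol $o(1)$ refers to $n\to\infty$ with $\alpha,R$ fixed. It is uniform in $d,m,\eta$ and in the times and outcomes under consideration. Put
\begin{gather*}
\ell=\ln n,\qquad\lambda=\ln\ell,\qquad\gamma=n^{-\alpha/20},\qquad\delta=\gamma n^{-1/2},\qquad\omega=\delta\gamma^2,\\
p=\lceil\eta n\ell\rceil/n,\qquad T=R^2\ell p/\eta,\qquad t_*=\lfloor3T/\eta\rfloor.
\end{gather*}
The assumptions give $n^{-3/2}\le\eta\le C\ell/n$ and $\eta\ell\le p\le C\ell^2/n$. Also
\[ R^2\ell^2\le T\le R^2\Bigl(\ell^2+\frac\ell{\eta n}\Bigr),\qquad\delta T=o(1),\qquad\eta T\le n^{-1+o(1)}. \]
Since $\ell^2/\eta_*\le m$ and $\ell/(\eta_*^2n)=m$, we have $t_*\le m/2$.

Take a data set realizing Table \ref{tab:five}, and denote the frequency of day $e$ by $f_e$. The days $\mathrm C_1$ and $\mathrm C_3$ are called crashes. Asset $2$ loses weight slowly and serves as a clock. Its decline brings back asset $3$, which displaces the hedge, asset $4$. The insurance, asset $5$, then returns by jumps so large that it overshoots.

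\begin{table}[ht]
\caption{Normalized returns of the five assets}\label{tab:five}
\begin{tabular}{c|ccccc|c}
Day&1&2&3&4&5&Nominal probability\\ \hline
$\mathrm O$ (ordinary)&$1$&$1-\lambda/T$&$1/2$&$3/4$&$1/2$&the remainder\\
$\mathrm A$&$0$&$\delta$&$1$&$0$&$0$&$(\delta e^{-\lambda})^\beta$\\
$\mathrm B$&$0$&$0$&$\gamma$&$1$&$0$&$4\omega^\beta$\\
$\mathrm C_1$&$0$&$0$&$0$&$\delta$&$1$&$p$\\
$\mathrm C_3$&$0$&$0$&$0$&$3^{-1/\beta}\delta$&$1$&$p$
\end{tabular}
\end{table}

Let $\theta_t^i=\ln(\nu_t^i/\nu_t^1)$, and let $w_t^e$ be the return of $\nu_t$ on day $e$. Define
\[ V_t=f_{\mathrm O}(w_t^{\mathrm O})^{-\beta},\quad A_t=f_{\mathrm A}(w_t^{\mathrm A})^{-\beta},\quad B_t=f_{\mathrm B}(w_t^{\mathrm B})^{-\beta},\quad J_t=\eta(\delta e^{\theta_t^4})^{-\beta}. \]
For large $n$ we always have $0.9\le V_t\le2$. Consider the set of portfolios
\[ \mathcal G=\{\theta^2,\dots,\theta^5\le1,\ \ w^{\mathrm A}\ge\delta\gamma^3,\ \ w^{\mathrm B}\ge\delta\gamma^3\}. \]
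It contains $\nu_0$. Whenever all $\theta^i\le1$, we have $e^{\theta^i}/12\le\nu^i\le e^{\theta^i}$.

\smallskip
\emph{Step 1. The sampling noise}. For $e=\mathrm O,\mathrm A,\mathrm B$ consider the martingale
\[ \eta\sum_{s<t}\bigl(\mathbf 1\{y_{s+1}\text{ is day }e\}-f_e\bigr)\max\{w_s^e,\delta\gamma^3\}^{-\beta},\qquad t\le t_*. \]
Since $f_{\mathrm A},f_{\mathrm B}\le\delta^\beta$ and $w^{\mathrm O}\ge1/2$, its terminal variance is at most $C\eta T\delta^{-1}\gamma^{-6}\le n^{-0.15+o(1)}$. By Doob's inequality, with probability $1-o(1)$ all three martingales stay within $n^{-1/20}$ of zero.

For adapted variables $0\le\xi_s\le M$ with conditional means $\overline\xi_s$, the process $\exp\bigl(\sum_{s\le t}(\xi_s-2\overline\xi_s)/M\bigr)$ is a supermartingale. Apply the maximal inequality to it with $\xi_{s+1}=J_s\mathbf 1\{J_s\le M,\ y_{s+1}\text{ is a crash}\}$. With probability $1-o(1)$, for both $M=n^{-\alpha/2}$ and $M=R\ell$ and for all $t\le t_*$,
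\begin{equation}\label{eq:jumps}
\sum_{s<t}J_s\mathbf 1\{y_{s+1}\text{ is a crash}\}\le8p\sum_{s<t}J_s+M\sqrt\ell\qquad\text{if }\max_{s<t}J_s\le M.
\end{equation}
Let $\Omega_0$ be the event that all these bounds hold. In Steps 2--5 we fix an outcome in $\Omega_0$.

\smallskip
\emph{Step 2. The drifts}. Let $\tau$ be the largest $t\le t_*$ such that $\theta_t^5\le1$ and $\nu_s\in\mathcal G$ for all $s<t$. The estimates for the weights in Steps 2--4 refer to times not exceeding $\tau$.

For such times $\Gamma_t^1\le6T$ and $\Gamma_t^5\le6T+2$. A step from $\mathcal G$ adds $o(1)$ to $\Gamma^3$, so also $\Gamma_t^3\le6T+3$. The gain of asset $2$ on days $\mathrm A$ is at most $\delta\Gamma_t^3=o(1)$. The gain of asset $4$ on crashes is at most $\delta\Gamma_t^5=o(1)$. Step 1 therefore gives
\begin{align*}
\theta_t^2&=\theta_0^2-\lambda u_t+o(1),\qquad u_t:=\frac\eta T\sum_{s<t}V_s\le6,\\
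\theta_t^3&=\theta_0^3+\eta\sum_{s<t}\bigl(-V_s/2+A_s+\gamma B_s\bigr)+o(1),\\
\theta_t^4&=\theta_0^4+\eta\sum_{s<t}\bigl(-V_s/4+B_s\bigr)+o(1).
\end{align*}
We call the summands in the last two lines drifts. In $\mathcal G$ we have $\eta A_s=o(1)$, $\eta B_s=o(1)$ and $\gamma B_s\le8\gamma^\alpha=o(1)$.

We will repeatedly use the following barrier estimate for $\theta=\theta^3$ or $\theta^4$. Suppose that the drift is at least $\kappa\ge0$ at those times in $[s,t)$ when $\theta\le z$. Then
\begin{equation}\label{eq:barrier}
\theta_t\ge\min\{\theta_s+\kappa\eta(t-s),\,z\}-o(1).
\end{equation}
To see this, sum the drifts from the last time in $[s,t)$ when $\theta>z$, or from $s$ if there is no such time. The symmetric upper estimate holds as well.

For $i=3,4$, the drift of $\theta^i$ is at most $-1/5$ whenever $\theta^i\ge\ln\gamma$, because then $A_s$, respectively $B_s$, is $o(1)$. Hence
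\begin{equation}\label{eq:ceiling}
\theta_t^3,\ \theta_t^4\le\max\{\ln2-\eta t/5,\ \ln\gamma\}+o(1).
\end{equation}
Together with the formula for $\theta^2$, this shows that for $t\le\tau$ all $\theta_t^i\le1$ and
\begin{equation}\label{eq:wa}
w_t^{\mathrm A}\ge\delta\nu_t^2\ge c\delta e^{-6\lambda}\ge\delta\sqrt\gamma.
\end{equation}

\smallskip
\emph{Step 3. The clock}. Put $\Lambda_t=e^{\beta\lambda(u_t-1)}$. Since $w^{\mathrm A}=\delta\nu^2+\nu^3$, the formula for $\theta^2$ and \eqref{eq:wa} give
\begin{equation}\label{eq:clock}
A_t\le C\Lambda_t,\qquad A_t\ge c\Lambda_t\quad\text{if }\theta_t^3\le\ln(\delta\sqrt\gamma).
\end{equation}
Let $t_1$ be the first time when the increasing sequence $\Lambda_t$ reaches $\sqrt\lambda$. Then $1\le u_{t_1}\le1+o(1)$ and $\Lambda_{t_1}\le2\sqrt\lambda$. In particular, $T/2\le\eta t_1\le1.2\,T$.

For $t\le t_1$ we have $\eta\sum_{s<t}\Lambda_s=o(\eta t)$. This is clear if $u_t\le1/2$. Otherwise $\eta t\ge T/4$, and the inequality $\Lambda_{s+1}-\Lambda_s\ge0.9\beta\lambda\eta\Lambda_s/T$ bounds the sum by $CT/\sqrt\lambda$. Subtracting the formulas for $\theta^3$ and $\theta^4$, we conclude that
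\begin{equation}\label{eq:order}
\theta_t^3\le\theta_t^4+1\qquad(t\le t_1).
\end{equation}

\smallskip
\emph{Step 4. Removal of the hedge}. Let $t_2$ be the first $t\ge t_1$ with $\theta_t^3\ge\ln(\delta\gamma)$. If $s<t_2$ and $\theta_s^4\le\ln\omega$, then $w_s^{\mathrm B}=\nu_s^4+\gamma\nu_s^3\le2\omega$. Before $t_1$ this follows from \eqref{eq:order}, and afterwards from the definition of $t_2$. At such times $B_s\ge1$, so the drift of $\theta^4$ is positive. By \eqref{eq:barrier},
\begin{equation}\label{eq:hedge}
\theta_t^4\ge\ln\omega-o(1)\qquad(t\le t_2).
\end{equation}

The drift of $\theta^3$ is always at least $-1$, so $\theta_{t_1}^3\ge-1.2\,T-1$. From time $t_1$ on, by \eqref{eq:clock}, this drift is at least $1$ whenever $\theta^3\le\ln(\delta\sqrt\gamma)$. Thus \eqref{eq:barrier} gives $\eta\min\{t_2,\tau\}\le2.5\,T$ and
\[ \theta_t^3\ge\ln(\delta\gamma)+\min\{\eta(t-t_2),\ \ln\gamma^{-1/2}\}-o(1)\qquad(t\ge t_2). \]
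For $t\ge t_2$ it follows that $w_t^{\mathrm B}\ge\omega/13$ and $B_t\le Ce^{-\beta\eta(t-t_2)}+o(1)$. Summing the drifts of $\theta^4$, we obtain for $t_2\le s\le t\le\tau$
\begin{equation}\label{eq:growth}
J_t\ge cJ_se^{\beta\eta(t-s)/5},\qquad J_t=(1+o(1))J_s\quad\text{if }\eta(t-s)\le3/\ell.
\end{equation}
The bound $w_t^{\mathrm B}\ge\omega/13$ also holds before $t_2$, by \eqref{eq:hedge}. We have now verified that $\nu_\tau\in\mathcal G$. By the definition of $\tau$,
\begin{equation}\label{eq:exit}
\tau=t_*\quad\text{or}\quad\theta_{\tau+1}^5>1.
\end{equation}

\smallskip
\emph{Step 5. Return of the insurance}. Let $t_3$ be the first $t$ with $J_t\ge R\ell$, and let $t_4$ be the first $t\ge t_3$ with $\theta_t^5\ge-3.5J_t$. We prove that
\begin{equation}\label{eq:t4}
t_3<t_4\le\tau,\qquad\eta t_4\le2.6\,T.
\end{equation}

From a state $\nu_s\in\mathcal G$, a crash raises $\theta^5$ by at most $36J_s$. Therefore, for $t\le\min\{\tau+1,t_*\}$,
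\begin{equation}\label{eq:five}
\theta_t^5\le\ln2-0.45\,\eta t+o(1)+36\sum_{s<t}J_s\mathbf 1\{y_{s+1}\text{ is a crash}\}.
\end{equation}
For $s\le\min\{t_2,\tau\}$, estimate \eqref{eq:hedge} gives $J_s\le2\eta(\delta\omega)^{-\beta}\le2\eta n^{1-4\alpha/5}$. So $J_s\le n^{-\alpha/2}$ and $pJ_s=o(\eta)$ for these $s$. If $t\le t_2$, then \eqref{eq:jumps} and \eqref{eq:five} give $\theta_t^5<1$. If $t_2<t\le t_3$, then \eqref{eq:growth} gives
\[ p\sum_{t_2\le s<t}J_s\le\frac{CpJ_{t-1}}\eta\le\frac{CpR\ell}\eta=\frac{CT}R. \]
Using \eqref{eq:jumps} with $M=R\ell$ and the bound $\eta t\ge T/2$, we get for large $R$
\[ \theta_t^5\le-0.225\,T+CT/R+o(T)\le-T/5. \]
By \eqref{eq:exit}, $\tau\ge\min\{t_3,t_*\}$. Moreover, if $t_3\le\tau$, then $t_3>t_2$ and $J_{t_3}\le2R\ell=o(T)$, so that $t_4>t_3$.

For $t_3\le t\le\tau$ we have $J_t\ge cR\ell$ by \eqref{eq:growth}. At these times $e^{\theta_t^i}=o(1)$ for $i=2,3,4$, by \eqref{eq:ceiling} and $u_t\ge1$. Consequently,
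\begin{equation}\label{eq:norm}
\nu_t^4=(1+o(1))e^{\theta_t^4}\qquad\text{if also }\theta_t^5\le-J_t/4.
\end{equation}
If in addition $t<t_4$, the next step raises $\theta^5$ by at most $(3+o(1))J_t$, and so $\theta_{t+1}^5\le-0.4J_t$. By \eqref{eq:exit} again, $\tau\ge\min\{t_4,t_*\}$.

Suppose that $\eta t_4>2.6\,T$, and put $t=\lfloor2.6\,T/\eta\rfloor\le\tau$. Since $\eta t_2\le2.5\,T$, $J_{t_2}\ge\eta$ and $T\ge\ell^2$, estimate \eqref{eq:growth} gives $J_t\ge n$. But $\theta^5$ falls by at most $\eta$ per step, so $\theta_t^5\ge-3T-1\ge-3.5J_t$. This contradicts $t<t_4$ and proves \eqref{eq:t4}.

Put $J=J_{t_4}$. Applying the preceding bounds at time $t_4-1$, we obtain
\begin{equation}\label{eq:position}
cR\ell\le J\le n,\qquad-3.5J\le\theta_{t_4}^5\le-J/3.
\end{equation}

\smallskip
\emph{Step 6. The overshoot}. The two crash sizes allow $\theta^5$ to jump over a neighborhood of zero from any position in \eqref{eq:position}. The times $t_1,\dots,t_4$ are defined for all outcomes, possibly as $+\infty$, and are stopping times. Let $F$ be the event that $\eta t_4\le2.6\,T$ and the draws after $t_4$ satisfy the following conditions.
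\begin{itemize}
\item If $\theta_{t_4}^5\ge-2.5J$, the first crash is $\mathrm C_3$. Otherwise, the first two crashes are $\mathrm C_1$ and $\mathrm C_3$, in this order. Each waiting time is at most $\lceil1/p\rceil$.
\item The first non-ordinary day after this $\mathrm C_3$ is $\mathrm A$, and it comes within $1/\eta$ steps.
\end{itemize}
Given the past at time $t_4$, the first condition has probability at least $c$. The second then has probability $1-o(1)$, since $f_{\mathrm B}$, $p$ and $\eta$ are all $o(f_{\mathrm A})$. By \eqref{eq:t4}, $\hP(F)\ge c\,\hP(\Omega_0)$, and hence $\hP(F\cap\Omega_0)\ge c-o(1)$.

Fix an outcome in $F\cap\Omega_0$. The prescribed crashes occur within $3/(\eta\ell)$ steps after $t_4$. As long as $\theta_t^5\le-J/3$ in this period, \eqref{eq:exit} gives $t\le\tau$. Then $J_t=(1+o(1))J$ by \eqref{eq:growth}, and by \eqref{eq:norm} and \eqref{eq:position},
\[ \nu_t^5\le n^{-cR/3},\qquad\delta\nu_t^4=(1+o(1))(\eta/J)^{1/\beta}\ge n^{-3/\beta}. \]
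For large $R$ this means that $\nu_t^5=o(\delta\nu_t^4)$. Hence $\mathrm C_1$ raises $\theta^5$ by $(1+o(1))J$, and $\mathrm C_3$ raises it by $(3+o(1))J$. The other days in this period change it by $o(1)$ in total.

If $\mathrm C_1$ is prescribed, it moves $\theta^5$ into $[-2.5J-o(J),\,-1.5J+o(J)]$, where these estimates still apply. In both cases, just after $\mathrm C_3$ we have $\theta^5\ge J/3$ and $\theta^2,\theta^3\le1$.

The ordinary days that follow do not raise $\theta^2$ or $\theta^3$, and they lower $\theta^5$ by at most $1$ in total. When $\mathrm A$ is drawn, $w^{\mathrm A}\le\nu^2+\nu^3\le2e^{2-J/3}$. For large $R$ the gradient coordinate of asset $3$ is then at least $n^4$. This happens before time $t_*\le m/2$. At all later times $t\le m$,
\[ \Gamma_t^3\ge\eta n^4,\qquad\Gamma_t^1\le2\eta n^2,\qquad\Gamma_t^2\le2\eta n^2+\delta\Gamma_t^3. \]
So assets $1$ and $2$ together have weight $o(1)$, and the run breaks down. The lemma follows from \eqref{eq:break}. \qed

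\section{Estimation error}\label{sec:true}
Now let $x_1,\dots,x_n$ be independent with a common law $P$ on $\mathcal X$, and let $U(\nu)=\mathsf E\langle\nu,x_1\rangle^\alpha$ be the true relative utility. The worst-case estimation error of the algorithm is
\[ \mathcal R(\eta)=\sup_P\Bigl(\max_{\nu\in\Delta}U(\nu)-\mathsf E\,U(\overline\nu_m)\Bigr), \]
where the expectation is over both the sample and the draws. For the power utility, \cite[Theorem 2]{Rokhlin} states that $\mathsf E\sup_\nu(\hU(\nu)-U(\nu))$ is at most an absolute constant times $\sqrt{(d-1)/(\alpha n)}$.

\begin{theorem}\label{th:true}
We have $\mathcal R(\eta)\le\mathcal E(\eta)+C\sqrt{d/n}$. The lower bounds of Lemmas \ref{lem:small}--\ref{lem:mid} and Theorem \ref{th:const} hold for $\mathcal R$ under the same assumptions, with other constants. If $d\ge3$ and $n\ge Cm\ln^2m$, the bound of Theorem \ref{th:all} holds for the estimation error under a single law $P$, even when the $\eta_j$ and $\pi_j$ are functions of the sample.
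\end{theorem}

\emph{Proof}. The upper bound follows from the cited estimate and the inequalities
\[ \max U\le\mathsf E\max\hU\le\mathsf E\,\hU(\overline\nu_m)+\mathcal E(\eta). \]

For the lower bounds, let $P$ be the nominal law of the relevant example. Zero returns can again be removed by continuity. Inequalities \eqref{eq:linear} and \eqref{eq:break} hold for $U$ as well. Our proofs apply to every data set realizing the example, so it suffices to show that the sample does so with probability at least $c$. For Lemma \ref{lem:small} there is nothing to check.

In Lemmas \ref{lem:large} and \ref{lem:mid} there are at most four rare days, of total probability $o(1)$. Their counts are therefore within $o(1)$ in total variation of independent Poisson variables. Each of these has mean $\mu\ge1$, and so lies in $[\mu/2,2\mu]$ with probability bounded away from zero.

In Theorem \ref{th:all} there are at most $K^2$ rare days, each with expected count at least $16K$ if $C$ is large. By the Chernoff bound, the sample realizes the example with probability at least $1-2K^2e^{-2K}\ge1/2$. \qed

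Fix $\alpha$ and $d\ge5$, and let $n\to\infty$. If $m\ge n^2/\ln n$, Theorems \ref{th:upper}(b) and \ref{th:true} give $\inf_\eta\mathcal R(\eta)=O(n^{-1/2})$. If $n\le m=o(n^2/\ln n)$, then $\sqrt n\inf_\eta\mathcal R(\eta)\to\infty$. For $m\ge n\ln^3n$ this follows from the bound of Theorem \ref{th:const}(b). For smaller $m$, the bounds of Lemmas \ref{lem:small} and \ref{lem:large} give $\inf_\eta\mathcal R(\eta)\ge c/\ln^4n$.

\section{Conclusion}
For the relative power utility we found the exact order of the worst-case error of the SEG algorithm in two regimes. On long samples the convergence is logarithmic, and with at least three assets no predetermined schedule improves it. With repeated passes, in the range of Theorem \ref{th:const}(b), the best constant learning rate has the order $\sqrt{\ln n/(nm)}$. The examples use extreme returns, so they do not explain the behavior of the algorithm on the NYSE data reported in \cite{Rokhlin}.

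Several questions remain open.
\begin{itemize}
\item The data set in Theorem \ref{th:const}(b) depends on the learning rate. We do not know whether the same lower bound holds for schedules tuned to the data.
\item For $n<m<n\ln^3n$ our bounds differ by logarithmic factors. For repeated passes, the exact order is also undetermined when $d\le4$, $d>n$ or $m>n^2$.
\item Our lower bounds do not cover learning rates that react to the draws or to the current portfolio.
\end{itemize}

\end{document}
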